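# Differentially Private Identity and Closeness Testing When the Domain Is the Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Private distribution testers hide a single sample. When a distribution describes the activity of a population, one individual may account for many samples, and hiding one of them does not protect that individual. We study testing when each individual owns a block of the domain and *all* samples falling in a block must be hidden. For closeness testing, we determine the sample complexity up to a constant factor in the population size, block size, accuracy, privacy and confidence. Distance is measured after discarding a number of individuals that we show to be unavoidable. For identity testing, we give bounds for every reference distribution and every partition, which match up to constant factors in the sample size and the accuracy. With one domain element per individual, the stronger guarantee costs nothing extra in the sublinear regime. With larger blocks, it can cost polynomially more for closeness than for identity.

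## 1 Introduction

Identity testing asks whether samples come from a given distribution, and closeness testing asks whether two sets of samples come from the same distribution. Both problems can be solved with far fewer samples than there are domain elements. Aliakbarpour, Diakonikolas and Rubinfeld [ADR17] showed that this remains true under differential privacy. On a domain of size $n$, with accuracy $\epsilon$ and privacy parameter $\xi$, their closeness tester uses

$$O\left(\frac{n^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt n}{\epsilon\sqrt\xi}+\frac1{\xi\epsilon^2}\right)\tag{1}$$

samples. Their stated aim is to protect the individuals of a discrete population, and their definition hides one sample. We call this *record-level* privacy.

Often, however, the domain is large because it *is* the population. A sample may name the customer who made a purchase, or a patient together with a prescribed drug. The same person is then sampled repeatedly, and these repetitions are exactly what a sublinear tester looks for. How many samples are needed if the tester must hide everything about a person, however often that person appears?

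**Our Contributions.** Let each of $n$ individuals own $r$ domain elements, so that the domain has size $N=nr$. Let $\delta$ be the error probability, and put

$$L=\ln(1/\delta),\qquad k=L/\xi,\qquad R=\sqrt{NL}+k\sqrt r .$$

No private tester can detect a difference confined to fewer than $k/10$ individuals. For closeness we therefore measure $\ell^1$-distance after discarding $\Theta(k)$ individuals. We show that the sample complexity of closeness testing is

$$\Theta\left(N^{1/3}\Big(\frac R{\epsilon^2}\Big)^{2/3}+\frac R{\epsilon^2}+\frac{\sqrt{Nk}}{\epsilon}\right).\tag{2}$$

For identity testing we keep the ordinary $\ell^1$-distance. We characterize, for each reference distribution, when testing is possible and how many samples it takes. For the uniform distribution the answer is (2) without its first term.

Two consequences stand out.

* For $r=1$ and $\delta=1/3$, expression (2) is exactly (1). The last term of (1) is known to be suboptimal for record-level privacy, but it is optimal for hiding whole individuals. Whenever (1) is $O(n)$, it also agrees with the optimal record-level bound.
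* In the optimal record-level bounds, identity and closeness have the same privacy terms. Here they do not. Take $r=n$, $\xi=n^{-3/4}$ and constant $\epsilon,\delta$. With record-level privacy both problems need $\Theta(n^{11/8})$ samples. When individuals are hidden, uniformity still needs $\Theta(n^{11/8})$, while closeness needs $\Theta(n^{3/2})$.

**Technical Overview.** The usual transformations do not preserve this kind of privacy. Goldreich's reduction to uniformity [Gol16] splits one individual into many. Subsampling and repetition on disjoint batches rely on each person lying in only one batch. One can cap every person's records and apply group privacy, but in the example above even a cap equal to the average count leads to $n^{7/4}$ samples.

Instead, we compute a chi-square type statistic for each individual and clip it. The difficulty is that its mean may be much smaller than its standard deviation, so clipping could erase the signal or reverse its sign. We build the statistic from terms that are at least as likely to equal $u$ as $-u$, for every $u>0$. For sums of such terms, clipping at a constant multiple of the standard deviation retains a constant fraction of the mean. This is why no logarithmic factors are lost. Both testers then follow from a choice of weights.

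The lower bounds couple samples so that few blocks disagree. For identity, a minimax argument turns these couplings into a bound for each reference distribution.

**Related Work.** Record-level private testing was studied in [CDK17, ADR17, ASZ18]. For constant $\delta$, the optimal bounds [ASZ18, Zha21] add
$$\frac{\sqrt N}{\epsilon\sqrt\xi}+\frac{N^{1/3}}{\epsilon^{4/3}\xi^{2/3}}+\frac1{\epsilon\xi}$$
to the non-private complexity [Pan08, CDVV14] of either problem. Non-private testing with high confidence is treated in [DGPP18, DGKPP21, TH26].

Our neighboring relation is not new. It is user-level privacy with unbounded contributions [AKMV19], and it is the partition-based relation of [ADJ19] applied to the entire sample. The statistical problem differs from that of user-level or person-level learning [LSYKR20, KMMMU26], where every person holds equally many draws from one common distribution. Here the owner is part of the outcome. The frequency and content of records vary arbitrarily between people, and they are what is being tested. We know of no earlier testing bounds in this setting.

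We borrow several ideas. The $2/3$-power weights and the form of the instance-wise bound come from [VV17]. Weighting by an auxiliary sample and the heavy-and-light hard instance follow [DK16]. Paired perturbations are from [Pan08], and the coupling method is from [ASZ18]. Clipped statistics are also central to the optimal private tests for simple hypotheses in [CKMSU19].

## 2 Preliminaries

**Notation and Basic Definitions.** The domain $\Omega$ has at least two elements, called *cells*. It is partitioned into nonempty blocks $\Omega_1,\dots,\Omega_n$, one for each individual. We assume $\epsilon,\xi\in(0,1]$ and $\delta\in(0,1/3]$, and we set $K=\lceil C_0k\rceil$ for a sufficiently large universal constant $C_0$. We make no attempt to optimize constants.

For a vector $x$ on $\Omega$, let $x_S$ be its restriction to $S$, and let $\|x\|_{2/3}=(\sum_j|x_j|^{2/3})^{3/2}$. The *trimmed norm* is

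$$\|x\|_{1,K}=\min_{|I|\le K}\ \sum_{i\notin I}\ \sum_{j\in\Omega_i}|x_j| .$$

Let $\mathrm{top}_K(q)$ be the largest total mass that $q$ gives to at most $K$ blocks. We write $[x]_B=\max(-B,\min(x,B))$.

An *identity tester* for an explicit $q$ distinguishes $p=q$ from $\|p-q\|_1\ge\epsilon$. A *closeness tester* distinguishes $p=q$ from $\|p-q\|_{1,K}\ge\epsilon$. Each must succeed with probability $1-\delta$ when given exactly $m$ samples from each unknown distribution.

Since $\sum_j(q_j-p_j)_+=\|p-q\|_1/2$ and $(q_j-p_j)_+\le q_j$, every $S\subseteq\Omega$ satisfies

$$\|(p-q)_S\|_{1,K}\ \ge\ \tfrac12\|p-q\|_1-q(\Omega\setminus S)-\mathrm{top}_K(q).\tag{3}$$

Thus a closeness tester with accuracy $\epsilon/4$ detects ordinary distance $\epsilon$ whenever one of the two distributions has $\mathrm{top}_K\le\epsilon/4$.

**Differential Privacy.** A dataset is a multiset of at most $m$ cells, or a pair of such multisets in the case of closeness. Two datasets are *neighbors* if they agree outside a single block.

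**Definition 2.1.** An algorithm $\mathcal A$ is *$\xi$-block-private* if $\Pr[\mathcal A(X)\in E]\le e^\xi\Pr[\mathcal A(Y)\in E]$ for all neighbors $X,Y$ and all sets $E$ of outputs.

Replacing one record takes at most two neighbor steps, so this implies record-level privacy with parameter $2\xi$.

## 3 Private Testing: Reduction to a Choice of Weights

Both of our testers are instances of Algorithm 1. It takes a set $S\subseteq\Omega$ and a rule assigning a weight $a_j>0$ to each $j\in S$. The rule must be *local*: for $j\in\Omega_i$, the weight may depend on the data only through the auxiliary counts $W,W'$ inside $\Omega_i$.

> **Algorithm 1: Private-Weighted-Test**$(s,\epsilon,S,a)$
>
> 1. Set $m=\lceil16s\rceil$, $\Gamma=\epsilon s$, $b=\Gamma/K$ and $B=2^{14}b$. If $q$ is explicit, generate its sample internally.
> 2. Pad each sample with blanks to length $m$ and order it at random. Treat all later positions as blank.
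> 3. Cut off consecutive segments of independent $\mathrm{Poi}(s)$ lengths. Two segments from $p$ give count vectors $X,X'$. Four segments from $q$ give $Y,Y',W,W'$.
> 4. Compute the weights $a_j$, and put $\beta_j=\sqrt{a_jb}$.
> 5. For each individual $i$, compute
> $$F_i=\Bigg[\sum_{j\in S\cap\Omega_i}\frac{[X_j-Y_j]_{\beta_j}\,[X'_j-Y'_j]_{\beta_j}}{a_j}\Bigg]_B .$$
> 6. Accept if $\sum_iF_i+\mathrm{Lap}(2B/\xi)\le2^{-12}\Gamma$. Otherwise reject.

Write $\lambda_j=sq_j$ and $\sigma_i^2=\sum_{j\in S\cap\Omega_i}\lambda_j^2/a_j^2$.

**Theorem 3.1.** *Algorithm 1 is $\xi$-block-private for every local rule. Moreover, there is a universal $c_1>0$ for which the following holds. Suppose that $s\ge L$ and*

* *(W1) $a_j\ge2^{10}/b$ for every $j\in S$;*
* *(W2) $\mathbf E\,\sigma_i^2\le2^{-13}b^2$ for every $i$;*
* *(W3) $\sum_i\mathbf E\,\sigma_i^2\le c_1\Gamma^2/L$;*
* *(W4) $\sum_{j\in S}\mathbf E\,a_j\le\Gamma/4$.*

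*Then, with probability at least $1-\delta$, the algorithm accepts if $p=q$ and rejects if $\|(p-q)_S\|_{1,K}\ge\epsilon$.*

Conditions (W1) and (W2) ensure that the two clipping steps retain the signal. Condition (W3) controls the sampling noise, and (W4) makes the signal large enough. The proof is in Appendix B.

## 4 Private Identity Testing

When $q$ is explicit, the weights can be tailored to it. Put $U_i=\sum_{j\in S\cap\Omega_i}\lambda_j^{2/3}$ and $U=\sum_iU_i$. For a large constant $C_2$ and $j\in S\cap\Omega_i$, we use

$$a_j=C_2\left(\frac1b+\frac{\lambda_j^{2/3}\sqrt{U_i}}b+\frac{\lambda_j^{2/3}\sqrt{LU}}\Gamma\right).\tag{4}$$

The resulting sample size is described by

$$\Phi_\eta(q)=\min_{S:\ q(S)\ge1-\eta}\left\{\frac{\sqrt L\,\|q_S\|_{2/3}}{\epsilon^2}+\frac k{\epsilon^2}\sum_{i=1}^n\|q_{S\cap\Omega_i}\|_{2/3}+\frac{\sqrt{k|S|}}\epsilon\right\}.$$

**Theorem 4.1.** *Fix any partition of $\Omega$ and any distribution $q$.*

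*(a) If $\mathrm{top}_K(q)\le\epsilon/8$, there is a $\xi$-block-private identity tester using $O(\Phi_{\epsilon/8}(q))$ samples.*

*(b) Let $\xi\le1/100$. Every $\xi$-block-private identity tester uses $\Omega(\Phi_{12\epsilon}(q))$ samples. If $\mathrm{top}_K(q)\ge25C_0\epsilon$, no such tester exists for any sample size.*

The middle term of $\Phi$ has a simple meaning. We have $\|q_{\Omega_i}\|_{2/3}=q(\Omega_i)\,\|q(\cdot\mid\Omega_i)\|_{2/3}$. So this term is essentially the cost of running $k$ separate non-private tests, each on one individual drawn according to $q$.

If all blocks have size $r$, then $\|q\|_{2/3}\le\sqrt N$ and $\sum_i\|q_{\Omega_i}\|_{2/3}\le\sqrt r$. Hence $\Phi_\eta(q)\le R/\epsilon^2+\sqrt{Nk}/\epsilon$. By convexity of $x^{3/2}$, the uniform distribution attains this up to a constant factor when $\eta\le1/2$. Part (a) applies to it when $n\ge8K/\epsilon$. The proof of the theorem is in Appendix C.

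## 5 Private Closeness Testing

Now let all blocks have size $r$, and take $S=\Omega$. Since $q$ is unknown, we estimate the weight of each cell from $W$ and the activity of each individual from $V_i=\sum_{j\in\Omega_i}W'_j$. For $j\in\Omega_i$, we use

$$a_j=C_2(1+W_j)\left(\frac{\sqrt{\min(r,1+V_i)}}b+\frac{\sqrt{L\min(N,s)}}\Gamma\right).\tag{5}$$

This rule is local, so the estimates themselves need no added noise.

**Theorem 5.1.** *There is a $\xi$-block-private closeness tester using*
$$O\left(N^{1/3}\Big(\frac R{\epsilon^2}\Big)^{2/3}+\frac R{\epsilon^2}+\frac{\sqrt{Nk}}\epsilon\right)$$
*samples. If $\epsilon$ and $\xi$ are at most a small universal constant and $n\ge5K$, every such tester needs this many samples, up to a constant factor.*

The amount of trimming is also optimal up to a constant. Let $t=\lfloor k/25\rfloor\ge1$, and let $p$ and $q$ be uniform on disjoint sets of $t$ blocks. Then $\|p-q\|_{1,t}=1$. Yet datasets from $(q,q)$ and $(p,q)$ disagree on at most $2t<k/10$ blocks, so by Lemma A.1 no sample size separates them.

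To recover (1) when $r=1$ and $\delta=1/3$, note that the one extra term satisfies
$$\frac{n^{1/3}k^{2/3}}{\epsilon^{4/3}}=\Big(\frac{\sqrt{nk}}\epsilon\Big)^{2/3}\Big(\frac k{\epsilon^2}\Big)^{1/3},$$
so it is dominated by the others. For large $r$ the corresponding term can dominate, because an individual's frequent cells mask differences among that individual's rare cells. The proof of the theorem is in Appendix D.

## A General Techniques for Lower Bounds

Let $t(X,Y)$ denote the number of blocks on which two datasets disagree.

**Lemma A.1.** *Let $\mathcal A$ be $\xi$-block-private, and let $X,Y$ be random datasets. Suppose that $\mathcal A(X)$ rejects and $\mathcal A(Y)$ accepts with probability at most $\delta'\le2/5$ each. Put $L'=\ln(1/\delta')$. Then:*

*(i) $\mathrm{KL}(Y\|X)\ge L'/25$;*

*(ii) if some coupling has $\Pr[t(X,Y)\le\tau]\ge0.9$, then $\xi\tau\ge L'/10$.*

**Proof:** Note that $\ln(1/(2\delta'))\ge L'/5$. Data processing gives $\mathrm{KL}(Y\|X)\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge L'/25$.

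Datasets that disagree on $t$ blocks are joined by $2t$ neighbor steps: empty those blocks and then refill them. No multiset along this path has more than $m$ records. Therefore $\delta'\ge e^{-2\xi\tau}(0.9-\delta')\ge e^{-2\xi\tau}/2$, which gives (ii). ∎

Call a vector $0\le\Delta\le q$ *paired* if it has the following structure. The individuals are divided into groups of size at most two. The support of $\Delta$ is divided into pairs $\{j,j'\}$, each lying within one group and having $\Delta_j=\Delta_{j'}$.

For each pair, choose an independent uniform sign, add $\pm\Delta_j$ to $q_j$, and subtract the same amount from $q_{j'}$. Call the resulting random distribution $p^\Delta$. With sums taken over the support of $q$, define

$$\Psi_1(\Delta)=\frac m{\sqrt L}\Big(\sum_j\frac{\Delta_j^4}{q_j^2}\Big)^{1/2},\quad
\Psi_2(\Delta)=\frac mk\sum_i\Big(\sum_{j\in\Omega_i}\frac{\Delta_j^4}{q_j^2}\Big)^{1/2},\quad
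\Psi_3(\Delta)=\frac{m^2}k\sum_j\Delta_j^2 .$$

**Lemma A.2.** *Let $\Delta$ be paired. Suppose a $\xi$-block-private algorithm with $m$ samples accepts $q$ and rejects every $p^\Delta$, each with probability at least $1-\delta$. Then $\Psi_l(\Delta)\ge1/200$ for $l=1,2,3$.*

**Proof:** Condition on the total count of every pair and on the counts of all unpaired cells. These have the same law in both experiments, and they are independent of the signs. Given these counts, the splits of different pairs are independent in both experiments.

Consider a pair with mass $w=q_j+q_{j'}$ and count $T$. Put $\theta=q_j/w$, $\gamma=\Delta_j/w$ and $x=\gamma^2/(\theta(1-\theta))\le1$. Its split has law $P=\mathrm{Bin}(T,\theta)$ under $q$. In the other experiment its law is the equal mixture $P'$ of $\mathrm{Bin}(T,\theta\pm\gamma)$.

For $T\le1$ these laws coincide. For $T\ge2$, the inequality $\mathrm{KL}\le\ln(1+\chi^2)$ gives

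$$\mathrm{KL}(P'\|P)\le\ln\frac{(1+x)^T+(1-x)^T}2\le\ln\cosh(Tx)\le T(T-1)x^2 .$$

Also, the probability of any event under $\mathrm{Bin}(T,\theta)$ has second derivative in $\theta$ of absolute value at most $2T(T-1)$. Hence $d_{\rm TV}(P,P')\le T(T-1)\gamma^2$. Since $\mathbf E\,T(T-1)\le m^2w^2$ and $wx=\Delta_j^2(1/q_j+1/q_{j'})$, we obtain

$$\mathbf E\,\mathrm{KL}(P'\|P)\le2m^2\Big(\frac{\Delta_j^4}{q_j^2}+\frac{\Delta_{j'}^4}{q_{j'}^2}\Big),\qquad \mathbf E\,d_{\rm TV}(P,P')\le m^2\Delta_j^2 .\tag{6}$$

The total divergence is thus at most $2L\Psi_1^2$, and Lemma A.1(i) gives the bound on $\Psi_1$.

Next, couple the two experiments optimally within each group. A group that disagrees contributes at most two blocks. Pinsker's and Jensen's inequalities, with the first bound in (6), give $\mathbf E\,t\le2k\Psi_2$. The second bound in (6) gives $\mathbf E\,t\le k\Psi_3$. Finally, Lemma A.1(ii) with $\tau=10\,\mathbf E\,t$ gives $\mathbf E\,t\ge k/100$. ∎

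## B Proof of Theorem 3.1

Call a finitely supported random variable $g$ *right-leaning* if $\Pr[g=u]\ge\Pr[g=-u]$ for all $u>0$.

**Lemma B.1.** *Let $G=\sum_jg_j$ be a finite sum of independent right-leaning variables with $|g_j|\le B/2$. Put $M=\mathbf E\,G$ and $v=\sum_j\mathbf E\,g_j^2$. Then $0\le\mathbf E[G]_B\le\min(M,B)$. If $v\le B(B+M)/32$, then also*
$$\mathbf E[G]_B\ge\min(M,B)/8 .$$

**Proof:** For $z\in[0,1]$, independently leave each $g_j$ unchanged with probability $z$, and otherwise multiply it by a uniform sign. Let $\phi(z)$ be the expected clipped sum. Then $\phi(0)=0$ by symmetry, and $\phi(1)=\mathbf E[G]_B$.

Put $w_j(u)=\Pr[g_j=u]-\Pr[g_j=-u]\ge0$, so that $\sum_j\sum_{u>0}u\,w_j(u)=M$. Let $G_{-j}$ be the modified sum without its $j$-th term. Differentiating gives

$$\phi'(z)=\sum_j\sum_{u>0}w_j(u)\ \mathbf E\,\frac{[G_{-j}+u]_B-[G_{-j}-u]_B}2 .$$

The fraction lies in $[0,u]$, so $0\le\phi'\le M$. This proves the first claim. The fraction equals $u$ whenever $|G_{-j}|\le B/2$.

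**Case 1: $M\le B$.** Then $v\le B^2/16$. For $z\le1/4$ we have $\mathbf E\,G_{-j}^2\le v+z^2M^2\le B^2/8$, so $|G_{-j}|\le B/2$ with probability at least $1/2$. Thus $\phi'\ge M/2$ on $[0,1/4]$, and $\phi(1)\ge M/8$.

**Case 2: $M>B$.** Then $v\le M^2/16$, and Chebyshev's inequality gives $\Pr[G<M/2]\le1/4$. Hence $\mathbf E[G]_B\ge\frac34\cdot\frac B2-\frac B4=\frac B8$. ∎

We apply this lemma twice, first within a cell and then within a block. Let $\mu_j=sp_j$ and $d_j=|\mu_j-\lambda_j|$. Let $D_i$ and $A_i$ be the sums of $d_j$ and of $a_j$ over $S\cap\Omega_i$.

**Lemma B.2.** *Fix weights satisfying (W1). Let $X_j,X_j'\sim\mathrm{Poi}(\mu_j)$ and $Y_j,Y_j'\sim\mathrm{Poi}(\lambda_j)$ all be independent. Then:*

*(i) $\mathbf E\,F_i\ge0$, with equality if $p=q$;*

*(ii) if $\sigma_i\le b/64$, then $\mathbf E\,F_i\ge(\min(D_i,b)-A_i)/512$;*

*(iii) $\mathbf E\,F_i^2\le2^{40}\sigma_i^2+16B\,\mathbf E\,F_i$.*

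**Proof:** First consider one cell and drop its index. Let $h=[X-Y]_\beta$ and $h'=[X'-Y']_\beta$. By (W1), $\beta\ge32$.

If $\mu\ge\lambda$, then $\Pr[X=y+u,Y=y]\ge\Pr[X=y,Y=y+u]$ for all $u>0$, so $h$ is right-leaning. Otherwise $-h$ is right-leaning. The product of two independent right-leaning variables is right-leaning, because, given their absolute values, the biases of their signs multiply. So in both cases $g=hh'/a$ is right-leaning, and $|g|\le b$.

The variable $X-Y$ is the limit in law, as $\ell\to\infty$, of a sum of $\ell$ independent steps. Each step equals $+1$ with probability $\mu/\ell$, equals $-1$ with probability $\lambda/\ell$, and is $0$ otherwise. After a sign change if needed, Lemma B.1 applies at level $\beta$, with $M=d$ and $v=\mu+\lambda\le2\lambda+d$. Therefore

$$|\mathbf E\,h|\ge\min(d,\beta)/8\qquad\text{whenever }\beta^2\ge64\lambda .\tag{7}$$

Also, $\mathbf E\,h^2\le2\lambda+\min(\beta^2,d+d^2)$. Considering $d\le1$ and $d>1$ separately shows that $\min(\beta^2,d+d^2)^2\le4\beta^2\min(d^2,\beta^2)$. Since $\beta^2=ab$,

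$$\mathbf E\,g^2=\frac{(\mathbf E\,h^2)^2}{a^2}\le\frac{8\lambda^2}{a^2}+8b\min\Big(\frac{d^2}a,b\Big).\tag{8}$$

Now sum over $S\cap\Omega_i$, and define $M$ and $v$ as in Lemma B.1. That lemma gives (i), since $M=0$ when $p=q$.

Suppose $\sigma_i\le b/64$, and put $f=\sum_j\min(d_j^2/a_j,b)$. Every cell has $\lambda_j\le a_jb/64=\beta_j^2/64$, so (7) gives $M\ge f/64$. By (8),
$$v\le8\sigma_i^2+512\,bM=8\sigma_i^2+BM/32\le B(B+M)/32 .$$
Lemma B.1 now gives $\mathbf E\,F_i\ge\min(M,B)/8\ge\min(f,b)/512$. Since $d_j^2/a_j\ge d_j-a_j$, we have $\min(f,b)\ge\min(D_i,b)-A_i$. This proves (ii).

In the same case,
$$\mathbf E\,F_i^2\le\min(B^2,v+M^2)\le8\sigma_i^2+2B\min(M,B)\le8\sigma_i^2+16B\,\mathbf E\,F_i .$$
If instead $\sigma_i>b/64$, then $F_i^2\le B^2\le2^{40}\sigma_i^2$. Together with (i), this proves (iii). ∎

**Proof of Correctness.** The segments overrun one of the two samples with probability at most $2\Pr[\mathrm{Poi}(4s)>16s]\le2e^{-9s}\le\delta/3$. At this cost we may treat all counts as independent Poisson variables. By locality, the $F_i$ are then independent. Put $Z=\sum_iF_i$ and $T=2^{-12}\Gamma$.

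If $p=q$, then $\mathbf E\,Z=0$. Suppose instead that $\|(p-q)_S\|_{1,K}\ge\epsilon$. We claim that $\sum_i\min(D_i,b)\ge\Gamma$. If at least $K$ blocks have $D_i\ge b$, they contribute $Kb=\Gamma$. Otherwise we discard those blocks, and the remaining $D_i$ sum to at least $\Gamma$.

By (W2) and Markov's inequality, each event $\sigma_i\le b/64$ has probability at least $1/2$. Averaging Lemma B.2(i) and (ii) over the weights and using (W4),

$$\mathbf E\,Z\ge\frac1{512}\Big(\frac\Gamma2-\frac\Gamma4\Big)=2T .$$

In both cases, Lemma B.2(iii) and (W3) give $\mathbf{Var}\,Z=O(c_1\Gamma^2/L+b\,\mathbf E\,Z)$. Put $Z_*=\max(\mathbf E\,Z,2T)$. Since $|F_i|\le B$, Bernstein's inequality yields

$$\Pr\big[|Z-\mathbf E\,Z|\ge Z_*/4\big]\le2\exp\big(-\Omega(\min(L/c_1,K))\big).$$

The Laplace noise has absolute value at least $T/2$ with probability $\exp(-2^{-28}\xi K)$. Both probabilities are at most $\delta/3$ when $c_1$ is small and $C_0$ is large. Outside these events, the noisy statistic is below $T$ in the first case and above $T$ in the second.

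**Proof of Privacy Guarantee.** Take two datasets that agree outside $\Omega_i$. Couple their random orders so that the records outside $\Omega_i$ occupy the same positions. Use the same segment lengths and the same internally generated samples. All counts outside $\Omega_i$ then agree, so by locality only $F_i$ can change, and it changes by at most $2B$.

Adding $\mathrm{Lap}(2B/\xi)$ to two values that differ by at most $2B$ gives densities within a factor $e^\xi$ [DR14, Theorem 3.6]. Thresholding and averaging over the coupling preserve this inequality. ∎

## C Proof of Theorem 4.1

**Upper bound.** Let $S$ attain $\Phi_{\epsilon/8}(q)$. By (3), $\|p-q\|_1\ge\epsilon$ implies $\|(p-q)_S\|_{1,K}\ge\epsilon/4$. Run Algorithm 1 with accuracy $\epsilon/4$, so that $\Gamma=\epsilon s/4$, and with the weights (4).

The three summands of (4) give, respectively,
$$a_j\ge\frac{C_2}b,\qquad\sigma_i^2\le\frac{b^2}{C_2^2},\qquad\sum_i\sigma_i^2\le\frac{\Gamma^2}{C_2^2L}.$$
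So (W1)–(W3) hold for large $C_2$. Furthermore,

$$\sum_{j\in S}a_j=\frac{C_2}\Gamma\Big(K|S|+Ks\sum_i\|q_{S\cap\Omega_i}\|_{2/3}+\sqrt L\,s\,\|q_S\|_{2/3}\Big).$$

This is at most $\Gamma/4$ when $s$ is a large enough constant multiple of $\Phi_{\epsilon/8}(q)$. The middle term of $\Phi$ is at least $k\,q(S)$, so we also have $s\ge L$. Theorem 3.1 applies.

**Impossibility.** Here $k\ge100$. Put $t=\lfloor k/20\rfloor$, so that $t\ge k/25$ and $t+1<k/10$. We show that no tester exists if $\mathrm{top}_t(q)\ge\epsilon/2$.

If $n>t$, obtain $p$ by moving the mass of the $t$ heaviest blocks to one cell of another block. If $n\le t$, let $p$ be the point mass on the lightest cell. In either case $\|p-q\|_1\ge\epsilon$, and samples from $p$ and $q$ can be coupled to disagree on at most $t+1$ blocks. This contradicts Lemma A.1(ii).

Since $\mathrm{top}_t(q)\ge(t/K)\,\mathrm{top}_K(q)\ge\mathrm{top}_K(q)/(50C_0)$, the last claim of the theorem follows.

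**Lower bound.** Suppose a tester uses $m$ samples. By the preceding argument, $\max_jq_j<\epsilon/2$.

*Step 1: pairing.* We claim that every $0\le\Delta\le q$ with $\|\Delta\|_1\ge2\epsilon$ dominates a paired vector $\Delta'$ with $\|\Delta'\|_1\ge\epsilon$.

Sort the individuals so that $u_i=\max_{j\in\Omega_i}\Delta_j$ is nonincreasing, and group them consecutively in twos. Within each group, sort the cells by decreasing $\Delta_j$ and pair them consecutively. Give both cells of a pair the smaller of their two values, and give a leftover cell the value zero.

Let $\rho_g$ be the mass retained in group $g$. The mass lost in that group is an alternating sum of decreasing terms, so it is at most $u_{2g-1}$. If another group follows, then $\rho_g\ge2u_{2g}\ge2u_{2g+1}$. Summing over the groups gives $\|\Delta\|_1\le u_1+\frac32\|\Delta'\|_1$. As $u_1<\epsilon/2$, the claim follows.

*Step 2: minimax.* Fix $l\in\{1,2,3\}$. Let $\mathcal C_l$ be the set of nonnegative vectors on the support of $q$ with $\Psi_l(\Delta)\le1/400$. This set is compact and convex, and it is closed under decreasing coordinates. By Step 1 and Lemma A.2, every $\Delta\in\mathcal C_l$ satisfies

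$$2\epsilon>\sum_j\min(\Delta_j,q_j)=\min_{0\le y\le1}\sum_j\big(y_j\Delta_j+(1-y_j)q_j\big).$$

By the minimax theorem, a single vector $y$ makes the last sum at most $2\epsilon$ for all $\Delta\in\mathcal C_l$. Let $S_l=\{j:q_j>0,\ y_j\ge1/2\}$. Then

$$q(S_l)\ge1-4\epsilon,\qquad\sum_{j\in S_l}\Delta_j\le4\epsilon\quad\text{for all }\Delta\in\mathcal C_l .\tag{9}$$

*Step 3: evaluation.* We may assume that each $S_l$ is nonempty, since otherwise $\Phi_{12\epsilon}(q)=0$. Apply (9) to the following vector on $S_l$, scaled so that $\Psi_l(\Delta)=1/400$. In the table, $i$ is the owner of cell $j$.

| $l$ | $\Delta_j$ is proportional to | $400\,(\sum_j\Delta_j)^2$ |
|---|---|---|
| 1 | $q_j^{2/3}$ | $\sqrt L\,\lVert q_{S_1}\rVert_{2/3}/m$ |
| 2 | $q_j^{2/3}\,\lVert q_{S_2\cap\Omega_i}\rVert_{2/3}^{1/3}$ | $k\sum_i\lVert q_{S_2\cap\Omega_i}\rVert_{2/3}/m$ |
| 3 | $1$ | $k\,\lvert S_3\rvert/m^2$ |

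Each entry in the last column is therefore $O(\epsilon^2)$. So $m$ is at least a constant times the $l$-th term of $\Phi$, evaluated at $S_l$. All three terms are monotone in the set, and $S_1\cap S_2\cap S_3$ has mass at least $1-12\epsilon$. Hence $m=\Omega(\Phi_{12\epsilon}(q))$. ∎

## D Proof of Theorem 5.1

**Upper bound.** We check the conditions of Theorem 3.1 for the weights (5). Condition (W1) is immediate.

For $W\sim\mathrm{Poi}(\lambda)$ we have $\mathbf E\frac\lambda{1+W}\le1$ and $\mathbf E\frac{\lambda^2}{(1+W)(2+W)}\le1$. It follows that $\mathbf E\frac{\lambda^2}{(1+W)^2}\le2\min(1,\lambda)$. Put $\Lambda_i=sq(\Omega_i)$. Using the independence of $W$ and $W'$,

$$\mathbf E\,\sigma_i^2\le\frac{2b^2}{C_2^2}\min(r,\Lambda_i)\,\mathbf E\Big[\frac1r+\frac1{1+V_i}\Big]\le\frac{4b^2}{C_2^2},\qquad\sum_i\mathbf E\,\sigma_i^2\le\frac{2\Gamma^2}{C_2^2L}.$$

So (W2) and (W3) hold for large $C_2$. For (W4), we use Jensen's inequality and the two estimates

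$$\sum_i(r+\Lambda_i)\sqrt{\min(r,1+\Lambda_i)}\le\sum_i\big(r+r\sqrt{\Lambda_i}+\Lambda_i\sqrt r\big)\le N+\sqrt r\,(\sqrt{Ns}+s),$$

$$(N+s)\sqrt{\min(N,s)}\le\sqrt N\,(\sqrt{Ns}+s).$$

They give $\sum_j\mathbf E\,a_j=O\big(kN+R\sqrt{Ns}+Rs\big)/\Gamma$. Since $\Gamma=\epsilon s$, condition (W4) holds when $s$ is a large enough constant multiple of (2). This choice also has $s\ge L$.

**Lower bound: the last two terms.** Let $q$ be uniform on $2\lfloor n/2\rfloor$ blocks, and let $\Delta=2\epsilon q$. This vector is paired, and $\|p^\Delta-q\|_{1,K}\ge\epsilon$ because $n\ge5K$. Regard the sample from $q$ as internal randomness of the tester, and apply Lemma A.2. Here

$$\Psi_1=\Theta\Big(\frac{m\epsilon^2}{\sqrt{NL}}\Big),\qquad\Psi_2=\Theta\Big(\frac{m\epsilon^2}{k\sqrt r}\Big),\qquad\Psi_3=\Theta\Big(\frac{m^2\epsilon^2}{kN}\Big).$$

Thus $m=\Omega(R/\epsilon^2+\sqrt{Nk}/\epsilon)$. In particular, $m/L$ exceeds any prescribed constant once $\epsilon$ is small enough.

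**Lower bound: the first term.** If $m>N$, then $m\ge N^{1/3}m^{2/3}=\Omega(N^{1/3}(R/\epsilon^2)^{2/3})$ and we are done. Assume $m\le N$.

*Step 1: the instances.* Put
$$N'=(n-1)r,\qquad w=10^{-5},\qquad\alpha=wm/N',\qquad\gamma=2\epsilon/w\le1/2 .$$
Independently declare each cell of the first $n-1$ blocks *heavy* with probability $\alpha$, and *light* otherwise.

* A heavy cell has $p_j=q_j=1/m$.
* In a yes-instance, a light cell has $p_j=q_j=w/N'$.
* In a no-instance, a light cell has $p_j=(1\pm\gamma)w/N'$ and $q_j=(1\mp\gamma)w/N'$, with an independent uniform sign.

One *spare* cell of $\Omega_n$ receives the remaining mass.

Let $\mathcal G$ be the event that at most $2wm$ cells are heavy. It fails with probability at most $e^{-wm/3}\le\delta/100$. On $\mathcal G$, both $p$ and $q$ give mass at most $4w$ to the first $n-1$ blocks, so they are valid distributions. Also on $\mathcal G$, at least $N'/2$ cells are light, while $K$ blocks contain at most $N'/4$ cells. So a no-instance has
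$$\|p-q\|_{1,K}\ge\frac{N'}4\cdot\frac{2\gamma w}{N'}=\epsilon .$$

*Step 2: independent counts.* Consider an ideal experiment in which the cells of the first $n-1$ blocks receive independent $\mathrm{Poi}(mp_j)$ and $\mathrm{Poi}(mq_j)$ counts. Each sample is then completed to size $m$ with copies of the spare cell. If either total already exceeds $m$, we use a fixed dataset instead. We claim that the tester errs in this experiment with probability at most $\delta^{0.9}<2/5$.

Fix an instance in $\mathcal G$ and one of its two distributions. Let $\omega\le4w$ be its mass outside the spare cell. The number $z$ of records outside that cell is $\mathrm{Bin}(m,\omega)$ in the real experiment and $\mathrm{Poi}(m\omega)$ in the ideal one. Given $z$, the counts have the same law in both.

For $u=z/m<1$, we have $\sum_{l<z}\ln(1-l/m)\ge m\int_0^u\ln(1-x)\,dx$. Therefore

$$\ln\frac{\Pr[\mathrm{Poi}(m\omega)=z]}{\Pr[\mathrm{Bin}(m,\omega)=z]}\le m\Big((1-u)\ln\frac{1-u}{1-\omega}+u-\omega\Big)\le\frac{m(u-\omega)^2}{1-\omega}\le\frac{2(z-m\omega)^2}m .$$

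Put $x_0=\sqrt{mL/1000}$. Since $m/L$ is large, the Poisson tail bound gives
$$\Pr[|z-m\omega|>x_0]\le2\exp\Big(-\frac{x_0^2}{2(m\omega+x_0)}\Big)\le2e^{-6L}\le\frac\delta{50}.$$
When neither sample has such a deviation, both totals are below $m$, and the joint likelihood ratio is at most $\delta^{-0.004}$. The ideal error is therefore at most $\delta^{0.996}+\delta/25+\delta/100\le\delta^{0.9}$, as claimed.

*Step 3: one cell.* In the ideal experiment, the count pairs $(x,y)$ of the $N'$ cells are independent. Let $P$ and $P'$ be the law of one such pair in the yes and no cases. The heavy component gives $P(x,y)\ge\alpha e^{-2}/(x!\,y!)$. Only the light component differs between the two cases, so

$$|P'(x,y)-P(x,y)|\le\frac{\alpha^{x+y}}{x!\,y!}\,\Big|\mathbf E_\pm\,(1\pm\gamma)^x(1\mp\gamma)^y-1\Big| .$$

The terms linear in $\gamma$ cancel. Hence the last factor is zero when $x+y\le1$, and it is at most $2^{x+y}\gamma^2$ otherwise. It follows that

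$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le\frac{e^2\gamma^4}\alpha\sum_{l\ge2}\frac{(8\alpha^2)^l}{l!}=O(\alpha^3\gamma^4).$$

*Step 4: conclusion.* Summing over cells and applying Lemma A.1(i) with $\delta'=\delta^{0.9}$ gives

$$N\alpha^3\gamma^4=\Omega(L).\tag{10}$$

Next, couple the yes and no counts optimally on each of the first $n-1$ blocks. By Pinsker's inequality, the expected number $\nu$ of these blocks that disagree is $O(n\sqrt r\,\alpha^{3/2}\gamma^2)$. The spare cell accounts for at most one more block. Each of the four sample totals has mean at most $2wm$, so some total exceeds $m$ with probability at most $8w$.

Thus the datasets disagree on at most $1+20\nu$ blocks with probability at least $0.9$. Lemma A.1(ii) gives $1+20\nu\ge0.09k$. Since $k\ge100$,

$$n\sqrt r\,\alpha^{3/2}\gamma^2=\Omega(k).\tag{11}$$

Together, (10) and (11) say that $\alpha^{3/2}\gamma^2=\Omega(R/N)$. Substituting $\alpha=\Theta(m/N)$ and $\gamma=\Theta(\epsilon)$ gives $m=\Omega\big(N^{1/3}(R/\epsilon^2)^{2/3}\big)$. ∎
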